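\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}

\title{Singular perturbation approximation for bilinear systems with non-zero initial states -- sharp error exponents and counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the Hankel singular values $\theta_1\ge\dots\ge\theta_n>0$ control the error of the singular perturbation approximation of order $r$ that Redmann and Pontes Duff proposed for homogeneous bilinear systems. Unlike for linear systems, the error is not bounded by any multiple of the sum of the truncated values. Normalize $\theta_1$, the control energy and the initial state (in the norm of the inverse reachability Gramian). Suppose that $\theta_{r+1}\le\rho\,\theta_r$ for a fixed $\rho\in(0,1)$ and that the truncated values sum to $O(\theta_{r+1})$. We prove that the worst error over all dimensions is $\theta_{r+1}^{(2/\pi)\arccos\rho+o(1)}$. Without a uniform gap, the error need not tend to zero, even for three states. We also prove an a priori bound whenever $\theta_r>\theta_{r+1}$. Its constant is an explicit sum of residues, and for unit control energy it is optimal up to an absolute factor if the values are distinct and $\theta_1$ exceeds an explicit threshold. Finally, a system with two states shows that the method can destroy mean square asymptotic stability and that the reduced reachability Gramian need not exist. This answers two open questions.
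\end{abstract}

\section{Introduction}

The subject of this work is the homogeneous bilinear system
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+\sum_{k=1}^m N_kx(t)u_k(t),\quad x(0)=x_0=X_0v_0,\quad y(t)=Cx(t),\quad t\ge0,
\end{equation}
with $A,N_k\in\R^{n\times n}$, $X_0\in\R^{n\times q}$, $C\in\R^{p\times n}$ and $u\in L^2$. It carries the effect of the initial state when a bilinear control system is split as in \citet{RP}. We fix $\gamma>0$ such that
\begin{equation}\label{stab}
\sigma\Big(A\otimes I+I\otimes A+\frac1{\gamma^2}\sum_{k=1}^mN_k\otimes N_k\Big)\subset\C_-,
\end{equation}
where $\sigma(\cdot)$ is the spectrum. This is known as mean square asymptotic stability. The Gramians $P_0$ and $Q$ solve
\begin{equation}\label{gram}
\begin{aligned}
AP_0+P_0A^\top+\gamma^{-2}\textstyle\sum_kN_kP_0N_k^\top&=-X_0X_0^\top,\\
A^\top Q+QA+\gamma^{-2}\textstyle\sum_kN_k^\top QN_k&=-C^\top C.
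\end{aligned}
\end{equation}
The Hankel singular values (HSVs) $\theta_1\ge\dots\ge\theta_n$ are the square roots of the eigenvalues of $P_0Q$. \emph{Throughout, we assume \eqref{stab}, $P_0,Q>0$ and $\theta_r>\theta_{r+1}$}, where $1\le r<n$ is the reduced order.

In balanced coordinates, $P_0=Q=\Theta=\diag(\Theta_1,\Theta_2)$ with $\Theta_1=\diag(\theta_1,\dots,\theta_r)$, and we partition all coefficients accordingly. Balanced truncation (BT) keeps the leading blocks. The singular perturbation approximation (SPA) of \citet{RP} is the system of the form \eqref{sys} with coefficients
\begin{equation}\label{spa}
\begin{gathered}
\bar A=A_{11}-A_{12}A_{22}^{-1}A_{21},\qquad \bar N_k=N_{k,11}-N_{k,12}A_{22}^{-1}A_{21},\\
\bar C=C_1-C_2A_{22}^{-1}A_{21}
\end{gathered}
\end{equation}
and initial state $X_{0,1}v_0$. Its output is denoted by $\tilde y$.

For linear systems with zero initial state, SPA obeys the same bound as BT, namely twice the sum of the truncated HSVs \citep{LA}. Linear systems with non-zero initial states are treated in \citet{HRA,BGM,DHQ,SV}. SPA based on \eqref{gram} was derived for bilinear systems by \citet{HST} and studied for stochastic systems by \citet{RB}. An output bound is due to \citet{R21}. For \eqref{sys}, \citet[Theorem 4.3]{RP} prove
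\begin{equation}\label{old}
\|y-\tilde y\|_{L^2}\le\big(\tr(\Theta_2\mathcal W)\big)^{1/2}\exp\{0.5\|\gamma u\|_{L^2}^2\}\|v_0\|_2,
\end{equation}
provided that the reduced reachability Gramian exists. The weight $\mathcal W$ depends on the whole balanced realization. They conclude that small truncated HSVs give a small error. They leave open whether the reduced Gramian always exists and whether SPA preserves \eqref{stab}, as BT does \citep{BDRC}.

A bound for SPA without a weight is known when one Gramian is replaced by a solution of a matrix inequality \citep{R20}. Recent work on quadratic bilinear systems concerns BT \citep{R26}. The closest negative result that we know is in \citet{BDC}: for stochastic systems, BT with the standard Gramians has no bound of the classical form. The effect found here is different, since it occurs for deterministic controls and BT does not share it.

Our goal is to find out what can replace $\tr(\Theta_2\mathcal W)$ if only the HSVs may be used. This requires a normalization. Replacing $(A,N_k,X_0,C)$ by $(cA,\sqrt cN_k,\sqrt cX_0,\sqrt cC)$ and $u(t)$ by $\sqrt c\,u(ct)$ preserves the Gramians and $\|u\|_{L^2}$, but multiplies the error by $\sqrt c$. We therefore measure the initial state by $|x_0|_{P_0^{-1}}$, where $|z|_X=(z^\top Xz)^{1/2}$. This quantity scales like the error and does not depend on the coordinates. By \eqref{gram}, it is at most $(2|\tr A|)^{1/2}\|v_0\|_2$.

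Let $\tau=\sum_{\theta\in\sigma(\Theta_2)}\theta$, so that repeated values count once. In our normalization, BT has the error constant $2\tau$, and so has SPA if $u=0$. We show that for $u\ne0$ the role of $2\tau$ is taken by
\begin{equation}\label{Gamma}
\Gamma=\sum_{\theta\in\sigma(\Theta_2)}\Res_{\theta}(\cB_1\cB_2),\quad
\cB_1(s)=\prod_{\theta\in\sigma(\Theta_1)}\frac{\theta+s}{\theta-s},\quad
\cB_2(s)=\prod_{\theta\in\sigma(\Theta_2)}\frac{s+\theta}{s-\theta}.
\end{equation}
For distinct HSVs and $r=n-1$, this is $\Gamma=2\theta_n\prod_{j<n}\frac{\theta_j+\theta_n}{\theta_j-\theta_n}$. Hence the \emph{retained} values amplify the error. Our results are the following.
\begin{itemize}
\item For $\|\gamma u\|_{L^2}\le1$, the error is at most $19\,\Gamma|x_0|_{P_0^{-1}}$ (Theorem \ref{upper}). No reduced Gramian is needed.
\item For all distinct HSVs with $\theta_1$ above an explicit threshold, some system with $m=p=q=1$ has error at least $\frac14\Gamma|x_0|_{P_0^{-1}}$ for such a control (Theorem \ref{lower}).
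\item If $\theta_1=1$, $\theta_{r+1}\le\rho\,\theta_r$ and $\tau=O(\theta_{r+1})$, the optimal exponent of $\theta_{r+1}$ in a dimension-free bound is $\frac2\pi\arccos\rho$ (Theorem \ref{gap}). It is smaller than $1$ for every $\rho>0$. For $\rho>1/\sqrt2$, it is even smaller than the exponent $\frac12$ that \eqref{old} suggests.
\item Both open questions have a negative answer (Proposition \ref{unstable}).
\end{itemize}
The lower bounds use stiff systems. They do not contradict \eqref{old}, but show that $\mathcal W$ can cancel the smallness of $\Theta_2$.

Section \ref{sec:lin} attaches a linear system to \eqref{sys} and states the estimates that we need for it. They lead to an interpolation problem at the HSVs, which is studied in Section \ref{sec:int}. The upper and lower error bounds follow in Section \ref{sec:err}, and Section \ref{sec:ex} presents two small examples. Longer proofs are collected in the appendices.

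\section{Energy estimates and an associated linear system}\label{sec:lin}

From now on, \eqref{sys} is balanced. Replacing $(N_k,u)$ by $(N_k/\gamma,\gamma u)$, we take $\gamma=1$ in this section and in all proofs and examples. We write $|\cdot|$ for the Euclidean norm and set
\[
N_u=\sum_ku_kN_k,\quad E(t)=\int_0^t|u(s)|^2ds,\quad\Pi_1=\diag(I_r,0),\quad\Pi_2=I-\Pi_1.
\]
Moreover, we introduce
\[
\bB=\begin{bmatrix}X_0&N_1\Theta^{1/2}&\cdots&N_m\Theta^{1/2}\end{bmatrix},\qquad
\bN=\begin{bmatrix}\Theta^{1/2}N_1\\\vdots\\\Theta^{1/2}N_m\end{bmatrix},\qquad
\bC=\begin{bmatrix}C\\\bN\end{bmatrix}.
\]
Then \eqref{gram} becomes
\begin{equation}\label{lyap}
A\Theta+\Theta A^\top=-\bB\bB^\top,\qquad A^\top\Theta+\Theta A=-\bC^\top\bC.
\end{equation}
Thus $(A,\bB,\bC)$ is a balanced linear system, and $A$ is Hurwitz by \eqref{stab}. For such a system, $A_{22}$ and $\bar A$ are Hurwitz whenever $\Theta_1$ and $\Theta_2$ have no common eigenvalue \citep{PS,LA}. In particular, \eqref{spa} is well defined. If $\tilde x$ is the reduced state, then $w=(\tilde x,-A_{22}^{-1}A_{21}\tilde x)$ satisfies
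\begin{equation}\label{dae}
\tfrac{d}{dt}\Pi_1w=Aw+\Pi_1N_uw,\qquad\Pi_1w(0)=\Pi_1x_0,\qquad\tilde y=Cw.
\end{equation}
The full state solves $\dot x=Ax+\bB f$ with $f=(0,u_1\Theta^{-1/2}x,\dots,u_m\Theta^{-1/2}x)$.

\begin{lem}\label{energy}
If $|x_0|_{\Theta^{-1}}=1$, then $\|f\|_{L^2(0,t)}^2\le\e^{E(t)}-1$ and $\|\bN x\|_{L^2(0,t)}\le2\theta_1\e^{E(t)/2}$.
\end{lem}
\begin{proof}
By \eqref{lyap} and the Cauchy--Schwarz inequality, every $z\in\R^n$ satisfies
\begin{equation}\label{diss}
\begin{aligned}
2z^\top\Theta^{-1}(A+N_u)z&\le|u|^2|z|_{\Theta^{-1}}^2,\\
2z^\top\Theta(A+N_u)z&\le-|Cz|^2-|\bN z|^2+2|u||z|_\Theta|\bN z|\le-|Cz|^2+|u|^2|z|_\Theta^2.
\end{aligned}
\end{equation}
Hence $|x|^2_{\Theta^{-1}}\le\e^{E}$ and $|x|_\Theta^2\le\theta_1^2\e^E$. The first claim follows from $|f|=|u||x|_{\Theta^{-1}}$. For the second, integrate $\frac d{dt}|x|_\Theta^2\le-\frac12|\bN x|^2+2\theta_1^2|u|^2\e^E$.
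\end{proof}

The next lemma is the bound of \citet{LA} with an initial state included. We prove it with the usual pair of storage functions, which is also the method of \citet{R20}.

\begin{lem}\label{linear}
Let $f\in L^2$ be arbitrary, $\dot x=Ax+\bB f$ and $\frac d{dt}\Pi_1w=Aw+\bB f$, where $x(0)=x_0$ and $\Pi_1w(0)=\Pi_1x_0$. Then
\[
\|\bC(x-w)\|_{L^2(0,t)}\le2\tau\big(|x_0|^2_{\Theta^{-1}}+\|f\|^2_{L^2(0,t)}\big)^{1/2}.
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:lin}.
\end{proof}

Lemma \ref{linear} does not apply to \eqref{dae}, because there the forcing has been removed from the algebraic equation. To estimate the missing part $\Pi_2\bB f$, we view $\Pi_2$ as an analytic function of $\Theta$.

Let $H^1$ be the Hardy space of the right half-plane, with $\|\psi\|_{H^1}=\frac1{2\pi}\int_\R|\psi(i\omega)|d\omega$. We use two classical facts about $\psi\in H^1$, see \citet[Chapter II]{G}. First, by the theorems of Riesz and Paley--Wiener, $\psi=\varphi_1\varphi_2$, where each $\varphi_j$ is the Laplace transform of a function in $L^2(0,\infty)$ of squared norm $\|\psi\|_{H^1}$. In particular, $|\psi(s)|\le\|\psi\|_{H^1}/(2s)$ for $s>0$. Second,
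\begin{equation}\label{cauchy}
\int_\R\psi(i\omega)d\omega=0,\qquad\frac1{2\pi}\int_\R\frac{\psi(i\omega)}{s-i\omega}d\omega=\psi(s),\quad s>0.
\end{equation}

\begin{lem}\label{gain}
For all $\psi\in H^1$ and $\omega\in\R$, we have $\|\bC(i\omega\Pi_1-A)^{-1}\psi(\Theta)\bB\|_2\le2\|\psi\|_{H^1}$.
\end{lem}
\begin{proof}
See Appendix \ref{app:lin}.
\end{proof}

The idea behind Lemma \ref{gain} is to exchange the roles of $A$ and $\Theta$. The sum of the two equations in \eqref{lyap} is a Lyapunov equation with state matrix $-\Theta$ and solution $-(A+A^\top)$.

\section{Interpolation at the Hankel singular values}\label{sec:int}

It is not necessary to have $\psi(\Theta)=\Pi_2$ exactly. A defect at the retained values can be accepted at the price of a factor $\theta_1$.

\begin{defn}
We set
\[
K=\inf_\psi\Big(\|\psi\|_{H^1}+\theta_1\max_{j\le r}|\psi(\theta_j)|\Big),
\]
where $\psi\in H^1$ is real on $(0,\infty)$ and equals $1$ on $\sigma(\Theta_2)$.
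\end{defn}

Like $\tau$ and $\Gamma$, the number $K$ depends only on $r$ and the HSVs, and is homogeneous of degree one in the latter. We expand the functions in \eqref{Gamma} as
\[
\cB_1(s)=\sum_{k\ge0}\alpha_ks^k\quad(|s|<\theta_r),\qquad
\cB_2(s)=1+\sum_{\theta\in\sigma(\Theta_2)}\frac{c_\theta}{s-\theta}=\sum_{k\ge0}\beta_ks^{-k}\quad(|s|>\theta_{r+1}).
\]
Each factor of $\cB_1$ and $\cB_2$ has non-negative coefficients and constant term $1$. Thus $\alpha_k,\beta_k\ge0$. Furthermore, $\beta_{k+1}=\sum_\theta c_\theta\theta^k$ and $\beta_1=2\tau$.

\begin{lem}\label{interp}
Let $h(s)=\sum_kh_ks^k$ be a real power series with radius of convergence greater than $\theta_{r+1}$. Then there is a real rational $\psi_h\in H^1$ with $\psi_h=h$ on $\sigma(\Theta_2)$ and $\|\psi_h\|_{H^1}\le\sum_k|h_k|\beta_{k+1}$.
\end{lem}
\begin{proof}
We choose
\[
\psi_h(s)=\frac1{\cB_2(s)}\sum_{\theta\in\sigma(\Theta_2)}\frac{2\theta c_\theta h(\theta)}{s^2-\theta^2}.
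\]
The singularity at $\theta$ is removable with value $h(\theta)$, and $\psi_h(s)=O(|s|^{-2})$. So $\psi_h\in H^1$. By linearity, it remains to bound the norm for $h(s)=s^k$. Then $|\psi_h(i\omega)|=2|W_k(\omega)|$, where
\[
W_k(\omega)=\sum_\theta\frac{c_\theta\theta^{k+1}}{\theta^2+\omega^2},\qquad\frac1\pi\int_\R W_k(\omega)d\omega=\beta_{k+1}.
\]
It therefore suffices to show that $W_k\ge0$.

For a rational function $F(z)=\sum_lf_lz^l$, let $F_k(z)=z^{-k}(F(z)-\sum_{l<k}f_lz^l)$. We call $F$ \emph{enveloped} if $|F_k|\le f_k$ on $i\R$ for every $k\ge0$. The function $F(z)=\frac{1+\theta z}{1-\theta z}$ is enveloped, since $|F|=1$ on $i\R$ and $F_k(z)=2\theta^k/(1-\theta z)$ for $k\ge1$. Products of enveloped functions are enveloped, because
\[
(FG)_k=\sum_{l<k}f_lG_{k-l}+F_kG_0.
\]
Hence $F(z)=\cB_2(1/z)$ is enveloped. For this function, $F_k(1/s)=\beta_k+\sum_\theta c_\theta\theta^k/(s-\theta)$. Consequently, $W_k(\omega)=\beta_k-\Re F_k(1/(i\omega))\ge0$ for $\omega\neq0$.
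\end{proof}

\begin{prop}\label{KGamma}
It holds that $2\tau\le K\le\Gamma=\sum_{k\ge0}\alpha_k\beta_{k+1}$. If some or all factors of $\cB_1$ are deleted, then $\Gamma$ does not increase and remains at least $2\tau$.
\end{prop}
\begin{proof}
The series follows from $\Gamma=\sum_\theta c_\theta\cB_1(\theta)$. Deleting factors does not increase any $\alpha_k$ and preserves $\alpha_0=1$, which gives the last claim. Now let $h=\cB_1$. The function $\psi_h/\cB_1\in H^1$ equals $1$ on $\sigma(\Theta_2)$ and $0$ on $\sigma(\Theta_1)$. As $|\cB_1|=1$ on $i\R$, its norm is at most $\Gamma$. Thus $K\le\Gamma$. Finally, if $\psi=1$ on $\sigma(\Theta_2)$, then \eqref{cauchy} gives $\frac1{2\pi}\int_\R(\cB_2\psi)(i\omega)d\omega=-\sum_\theta c_\theta=-2\tau$. Hence $\|\psi\|_{H^1}\ge2\tau$.
\end{proof}

So the classical constant $2\tau$ is the first term of a series for $\Gamma$ with non-negative terms.

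To obtain bounds that do not depend on the number of retained values, we use a function of Chebyshev type. For $\rho\in(0,1)$ and $\nu>0$, let
\[
\Phi(s)=\cosh\big(\nu\arccos(\rho s)\big).
\]
Since $\cosh$ is even, $\Phi$ is analytic on $\C\setminus(-\infty,-1/\rho]$. For $\Re s\ge0$ we have $0\le\Re\arccos(\rho s)\le\pi/2$. Therefore,
\begin{equation}\label{Phi}
|\Phi(s)|\le\cosh(\nu\pi/2)\quad(\Re s\ge0),\qquad\Phi(\rho^{-1}\cosh t)=\cos(\nu t)\quad(t\ge0).
\end{equation}

\begin{prop}\label{Kgap}
Fix $\rho\in(0,1)$ and $\Lambda\ge1$, and let $\chi=\frac2\pi\arccos\rho$. Suppose that
\begin{equation}\label{class}
\theta_1=1,\qquad\theta_{r+1}=\varepsilon\le\rho\,\theta_r,\qquad\tau\le\Lambda\varepsilon.
\end{equation}
Then $K\le\varepsilon^{\chi-o(1)}$ as $\varepsilon\to0$, uniformly in $n$, $r$ and the other HSVs. If $\Lambda=1$, then $K\le4\varepsilon^\chi$.
\end{prop}
\begin{proof}
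We rescale to $\theta_{r+1}=1$ and $\theta_1=\kappa:=1/\varepsilon$, and define $\nu$ by $\e^{\nu\pi/2}=\kappa$. By \eqref{Phi}, $|\Phi|\le1$ on $\sigma(\Theta_1)$. If $\Lambda=1$, then $\sigma(\Theta_2)=\{1\}$, and $\psi(s)=4(s+1)^{-2}\Phi(s)/\Phi(1)$ yields
\[
K\le\frac{2\cosh(\nu\pi/2)+\kappa}{\cosh(\nu\arccos\rho)}\le4\kappa^{1-\chi}.
\]
For general $\Lambda$, fix $\ell\in(1,1/\rho)$. The Taylor coefficients of $\arcsin$ are non-negative, so $\Re\arccos(\rho s)\ge\arccos(\rho\ell)$ for $|s|\le\ell$. On this disc, $|\Phi|\ge\mu:=\sinh(\nu\arccos(\rho\ell))$. Cauchy's estimates and Lemma \ref{interp} for $h=1/\Phi$ give
\[
\|\psi_h\|_{H^1}\le\mu^{-1}\ell\,\cB_2(\ell)\le\mu^{-1}\ell\,\e^{2\Lambda/(\ell-1)}.
\]
The choice $\psi=\Phi\psi_h$ now shows that $K\le2\kappa\|\psi_h\|_{H^1}=O(\kappa^{1-\frac2\pi\arccos(\rho\ell)})$. Since $\ell$ can be arbitrarily close to $1$, the claims follow after undoing the scaling.
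\end{proof}

The number $\chi$ is the harmonic measure of the imaginary axis, seen from $1$, in the right half-plane slit along $[1/\rho,\infty)$. It is the exponent of the classical two-constants theorem for this domain.

\section{Error of the singular perturbation approximation}\label{sec:err}

\subsection{An a priori bound}

\begin{thm}\label{upper}
Assume \eqref{stab}, $P_0,Q>0$ and $\theta_r>\theta_{r+1}$. For every $u\in L^2$, with $R=\|\gamma u\|_{L^2}$, the SPA \eqref{spa} satisfies
\[
\|y-\tilde y\|_{L^2}\le\big(2\tau+5R(1+R)K\big)\,\e^{R^2/2}\,|x_0|_{P_0^{-1}}.
\]
In particular, if $R\le1$, then $\|y-\tilde y\|_{L^2}\le19K|x_0|_{P_0^{-1}}\le19\,\Gamma|x_0|_{P_0^{-1}}$.
\end{thm}
\begin{proof}
The first estimate is proved in Appendix \ref{app:err}. The second follows from it by Proposition \ref{KGamma} and $11\sqrt\e<19$.
\end{proof}

Theorem \ref{upper} identifies a case in which SPA is safe. If $\theta_{j+1}\le\rho\,\theta_j$ for \emph{all} $j$, then estimating each residue in \eqref{Gamma} gives $\Gamma\le2\tau\prod_{k\ge1}\big(\frac{1+\rho^k}{1-\rho^k}\big)^2$. We will see that a gap at $j=r$ alone does not give a bound proportional to $\tau$.

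\begin{remark}\label{BT}
For comparison, the error of BT is at most $2\tau\e^{R^2/2}|x_0|_{P_0^{-1}}$. This follows from the argument for time-varying systems of \citet{SR}, which we recall. Let $w,w'$ be the states of two successive truncations, padded with zeros. Let $\Pi,\Pi'$ be the corresponding projections, where $\Delta=\Pi-\Pi'$ belongs to a single HSV $\theta$. Then $\frac d{dt}(w\mp w')=\Pi(A+N_u)(w\mp w')\pm\Delta(A+N_u)w'$. The terms with $\Delta$ cancel in the derivative of $V=|w-w'|_\Theta^2+\theta^2|w+w'|^2_{\Theta^{-1}}$, and \eqref{diss} gives $\dot V\le-|C(w-w')|^2+|u|^2V$. Since $V(0)\le4\theta^2|x_0|^2_{\Theta^{-1}}$, Gronwall's lemma and summation over $\theta$ yield the bound.
\end{remark}

\subsection{A matching lower bound}

Let $\theta_1>\dots>\theta_n>0$ be given. With all indices running from $2$ to $n$, we define
\[
a_j=2\theta_j\prod_{k\ne j}\frac{\theta_j+\theta_k}{\theta_j-\theta_k},\quad L=\sum_j|a_j|,\quad
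b_j=\theta_1\Big(\frac{2|a_j|}{L\theta_j}\Big)^{1/2},\quad M=\Big[\frac{b_ib_j}{\theta_i+\theta_j}\Big]_{i,j}.
\]
Note that $L$ does not depend on $\theta_1$. The matrix $M$ is a positive definite Cauchy matrix, and $(-M,b,b^\top)$ is the well-known balanced form of a symmetric linear system \citep{O}. We drive it by one additional state:
\begin{equation}\label{hard}
A=\begin{bmatrix}-1&0\\0&-M\end{bmatrix},\quad
N_1=\frac{\gamma}{\sqrt{\theta_1}}\begin{bmatrix}0&0\\b&0\end{bmatrix},\quad
X_0=\begin{bmatrix}\sqrt{2\theta_1}\\0\end{bmatrix},\quad
C=\begin{bmatrix}0&b^\top\end{bmatrix}.
\end{equation}

\begin{thm}\label{lower}
System \eqref{hard} satisfies \eqref{stab} and is balanced with HSVs $\theta_1,\dots,\theta_n$. Suppose that $\theta_1\ge2L$. Let $v_0=1$ and $\gamma u(t)=\sqrt2R\e^{-t}$ with $R>0$, so that $|x_0|_{P_0^{-1}}=\sqrt2$ and $\|\gamma u\|_{L^2}=R$. Then, for every $1\le r<n$,
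\[
\|y-\tilde y\|_{L^2}\ge\tfrac14R\,\Gamma\,|x_0|_{P_0^{-1}}.
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:err}.
\end{proof}

For distinct HSVs with $\theta_1\ge2L$, the worst normalized error at unit control energy therefore lies between $\Gamma/4$ and $19\,\Gamma$. Some condition on $\theta_1$ is necessary, because $K$ stays bounded when $r=n-1$ and $\theta_r\downarrow\theta_n$, whereas $\Gamma$ does not. We do not know whether $K$ gives the correct order for every list of HSVs.

\subsection{The optimal exponent for a given gap}

Let $\mathcal E_{\rho,\Lambda}(\varepsilon)$ be the supremum of $\|y-\tilde y\|_{L^2}/|x_0|_{P_0^{-1}}$. It is taken over all $n$ and $r$, all systems whose HSVs satisfy \eqref{class}, all $x_0=X_0v_0\ne0$ and all controls with $\|\gamma u\|_{L^2}\le1$.

\begin{thm}\label{gap}
Fix $\rho\in(0,1)$ and $\Lambda\ge1$, and let $\chi=\frac2\pi\arccos\rho$. Then
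\[
\mathcal E_{\rho,\Lambda}(\varepsilon)=\varepsilon^{\chi+o(1)}\qquad\text{as }\varepsilon\to0.
\]
Moreover, there is $c_\rho>0$ such that, for all sufficiently small $\varepsilon$,
\[
c_\rho\,\frac{\varepsilon^\chi}{\log^{1-\chi}(1/\varepsilon)}\le\mathcal E_{\rho,1}(\varepsilon)\le76\,\varepsilon^\chi.
\]
The lower bound already holds for systems with $m=p=q=1$ and $r=n-1$.
\end{thm}
\begin{proof}
The upper bounds follow from Theorem \ref{upper} and Proposition \ref{Kgap}. Since $\mathcal E_{\rho,\Lambda}\ge\mathcal E_{\rho,1}$, only the explicit lower bound remains. We apply Theorem \ref{lower} with the retained values placed at zeros of $\Phi$. All constants below depend only on $\rho$. For large $\nu$, let
\[
t_j=\pi(j-\tfrac12)/\nu,\qquad s_j=\rho^{-1}\cosh t_j,\qquad J=\max\{j:t_j\le\log\nu\},
\]
and take $(\theta_2,\dots,\theta_n)=(s_J,\dots,s_1,1)$ and $r=n-1$. Then $\theta_n\le\rho\,\theta_r$. We write $\cB(s)=\prod_{j\le J}\frac{s_j+s}{s_j-s}$.

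We first bound $\Gamma$ from below. By Proposition \ref{KGamma},
\[
\Gamma\ge2\cB(1)=2\exp\sum_{j\le J}g(t_j),\qquad g(t)=\log\frac{\cosh t+\rho}{\cosh t-\rho}.
\]
The function $g$ decreases on $[0,\infty)$ and satisfies $g(t)\le4\e^{-t}/(1-\rho)$. Its integral over $[0,\infty)$ is $\pi\arcsin\rho$. Indeed, it vanishes for $\rho=0$, and its derivative in $\rho$ is $\int_0^\infty\frac{2\cosh t}{\sinh^2t+1-\rho^2}dt=\pi/\sqrt{1-\rho^2}$. Hence
\[
\sum_{j\le J}g(t_j)\ge\frac\nu\pi\int_{\pi/(2\nu)}^{\log\nu}g(t)dt\ge\nu\arcsin\rho-\frac{g(0)}2-\frac4{\pi(1-\rho)}.
\]
This shows that $\Gamma\ge c_1\e^{\nu\arcsin\rho}=c_1(\e^{\nu\pi/2})^{1-\chi}$.

Next, we bound $L$ from above. By \eqref{Phi}, $\Phi(s_j)=0$ and $|\Phi'(s_j)|=\nu\rho/\sinh t_j$. Thus $\Phi\cB$ is analytic and bounded in the right half-plane. The maximum principle for bounded functions gives $|\Phi\cB|\le\e^{\nu\pi/2}$ there. Evaluating at $s_j$ and at $1$, where $\Phi(1)\ge1$, we find
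\[
|\Res_{s_j}\cB|\le\frac{\sinh t_j}{\nu\rho}\,\e^{\nu\pi/2},\qquad\cB(1)\le\e^{\nu\pi/2}.
\]
Up to sign, the $a_j$ are the residues of $\cB(s)\frac{s+1}{s-1}$. Moreover, $\sum_{j\le J}\sinh t_j\le\nu/(1-\e^{-\pi/\nu})=O(\nu^2)$. Therefore $2L\le c_2\nu\e^{\nu\pi/2}$ with $c_2\ge1$.

Given a small $\varepsilon$, choose $\nu$ such that $c_2\nu\e^{\nu\pi/2}=1/\varepsilon$, and set $\theta_1=1/\varepsilon$. Then $\theta_1\ge2L\ge2\sum_ja_j=4\sum_{j\ge2}\theta_j$, so $\theta_1$ is the largest value. Since $\nu\le\log(1/\varepsilon)$, we have $\Gamma\ge c_3(\varepsilon\log(1/\varepsilon))^{\chi-1}$. We multiply all HSVs by $\varepsilon$, which multiplies $\Gamma$ and $L$ by $\varepsilon$, and apply Theorem \ref{lower} with $R=1$.
\end{proof}

The systems in this proof have dimension $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$. On the same systems, BT has error $O(\varepsilon)$ by Remark \ref{BT}.

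\section{Examples}\label{sec:ex}

\subsection{An error that does not tend to zero}

Consider \eqref{hard} with $n=3$, $r=2$ and
\[
(\theta_1,\theta_2,\theta_3)=(1,\ \varepsilon+20\varepsilon^2,\ \varepsilon),\qquad0<\varepsilon\le0.01.
\]
Here $L=(2+20\varepsilon)^2/10\le\frac12$ and $\Gamma\ge|a_3|\ge\frac15$. We take $x_0=(\sqrt2,0,0)^\top$ and $u(t)=\sqrt2\e^{-t}$, neither of which depends on $\varepsilon$. The output $y$ is the response of $(-M,b,b^\top)$ to the input $2\e^{-2t}$, which has unit norm. The $L^2$-gain of this symmetric system is $b^\top M^{-1}b=2(\theta_2+\theta_3)$. Together with Theorem \ref{lower}, we obtain
\[
\|y\|_{L^2}\le5\varepsilon,\qquad\|y-\tilde y\|_{L^2}\ge\tfrac1{15}.
\]
So eliminating one state with HSV $\varepsilon$ creates a spurious output of order one. The linear block has a slow and a fast mode, and the control excites mainly the fast one. SPA keeps the slow mode but feeds it with the forcing of the fast mode. The reduced transfer function of the block tends to $10/(s+50)$, while the true one tends to zero.

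\begin{remark}
The same matrices can be used with zero initial state and the additive input matrix $B=X_0$. The standard Gramians are then still $\Theta$, and $B_2=0$. For the above control, the input of the linear block becomes $2\sqrt2\,t\e^{-2t}$. Estimates \eqref{laplace} and \eqref{G2} below then give an error of at least $\Gamma/8\ge1/40$. Hence, in the SPA bound for the inhomogeneous subsystem \citep[Theorem 4.4]{RP}, the Gramian defined by a matrix inequality cannot be replaced by the standard one, even with a larger constant.
\end{remark}

\subsection{Loss of stability and of the reduced Gramian}

\begin{prop}\label{unstable}
For every $\theta\in(0,1)$, there is a balanced system with $n=q=2$, $m=p=1$ and HSVs $1$ and $\theta$ that satisfies \eqref{stab}, while its SPA of order $1$ violates \eqref{stab} and has no reachability Gramian (for the same $\gamma$).
\end{prop}
\begin{proof}
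Let $\gamma=1$, $\Theta=\diag(1,\theta)$, $d=(\theta^2+\theta^4)/8$ and
\[
A=\frac18\begin{bmatrix}\theta^2-4&-\theta^2\\\theta^3&-\theta^3\end{bmatrix},\qquad
N_1=\begin{bmatrix}1-d&d\\0&0\end{bmatrix}.
\]
Multiplying out, we find
\begin{align*}
A\Theta+\Theta A^\top+N_1\Theta N_1^\top&=-\diag\big(\theta^4/4-(1+\theta)d^2,\ \theta^4/4\big),\\
A^\top\Theta+\Theta A+N_1^\top\Theta N_1&=-(\theta^4/4-d^2)\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\end{align*}
As $d^2<\theta^4/16$, the right sides equal $-X_0X_0^\top$ and $-C^\top C$ for an invertible diagonal $X_0$ and a row vector $C$. The first right side is negative definite and $\Theta>0$. By the Lyapunov criterion for mean square stability \citep{D}, this implies \eqref{stab}.

Since $-A_{22}^{-1}A_{21}=1$, we have $\bar A=-\frac12$ and $\bar N_1=1$. Thus $2\bar A+\bar N_1^2=0$, and \eqref{stab} fails. The reduced Gramian is $\int_0^\infty Z(t)dt$, where $\dot Z=(2\bar A+\bar N_1^2)Z$ and $Z(0)=X_{0,1}X_{0,1}^\top>0$. This integral diverges.
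\end{proof}

Proposition \ref{unstable} settles the questions in Remark 3 and after Theorem 4.1 of \citet{RP}. The hypothesis of \eqref{old} fails for this system, whereas Theorem \ref{upper} still applies.

\appendix

\section{Proofs of Section \ref{sec:lin}}\label{app:lin}

\subsection{Proof of Lemma \ref{linear}}

We remove the distinct truncated values one at a time, beginning with the smallest. Let $\Pi$ and $\Pi'$ be two successive coordinate projections, so that $\Delta=\Pi-\Pi'$ satisfies $\Theta\Delta=\theta\Delta$. Let $z$ and $z'$ solve
\[
\tfrac d{dt}\Pi z=Az+\bB f,\quad\tfrac d{dt}\Pi'z'=Az'+\bB f,\quad\Pi z(0)=\Pi x_0,\quad\Pi'z'(0)=\Pi'x_0.
\]
These equations are uniquely solvable, as the corresponding trailing blocks of $A$ are invertible. Put $e_\mp=\Pi z\mp\Pi'z'=\Pi(z\mp z')\pm\Delta z'$. The derivatives $\dot e_-=A(z-z')$ and $\dot e_+=A(z+z')+2\bB f$ lie in the range of $\Pi$, and $\Delta\dot e_-=\Delta\dot e_+$. With $\xi=\bB^\top\Theta^{-1}(z+z')$, equations \eqref{lyap} give
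\begin{align*}
\tfrac d{dt}|e_-|_\Theta^2&=-|\bC(z-z')|^2+2\theta\,z'^\top\Delta\dot e_-,\\
\tfrac d{dt}|e_+|_{\Theta^{-1}}^2&=-|\xi|^2+4\xi^\top f-2\theta^{-1}z'^\top\Delta\dot e_+.
\end{align*}
Hence $V=|e_-|_\Theta^2+\theta^2|e_+|^2_{\Theta^{-1}}$ satisfies $\dot V\le-|\bC(z-z')|^2+4\theta^2|f|^2$. Furthermore,
\[
V(0)=2\theta^2|\Delta x_0|^2_{\Theta^{-1}}+4\theta^2|\Pi'x_0|^2_{\Theta^{-1}}\le4\theta^2|x_0|_{\Theta^{-1}}^2.
\]
Integration yields $\|\bC(z-z')\|_{L^2(0,t)}\le2\theta(|x_0|^2_{\Theta^{-1}}+\|f\|^2_{L^2(0,t)})^{1/2}$. We conclude by summing over $\theta\in\sigma(\Theta_2)$.\qed

\subsection{Proof of Lemma \ref{gain}}

The matrix $S=i\omega\Pi_1-A$ is invertible, since $A_{22}$ and $\bar A$ are Hurwitz. As $\Pi_1$ commutes with $\Theta$, equations \eqref{lyap} give
\[
S\Theta+\Theta S^*=\bB\bB^\top,\qquad S^*\Theta+\Theta S=\bC^\top\bC.
\]
Multiplying by $S^{-1}$ and $S^{-*}$, we also obtain
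\[
S^{-1}\Theta+\Theta S^{-*}\ge0,\qquad S^{-*}\Theta+\Theta S^{-1}=(\bC S^{-1})^*\bC S^{-1}.
\]
Let $H=\frac12(S+S^*)$ and $H'=\frac12(S^{-1}+S^{-*})=S^{-*}HS^{-1}$. Adding the relations in each pair shows that
\[
2(\Theta H+H\Theta)\ge\bB\bB^\top,\qquad2(\Theta H'+H'\Theta)\ge(\bC S^{-1})^*\bC S^{-1}.
\]
We multiply by $\e^{-\Theta t}$ on both sides and integrate. For all $\xi\in\C^n$, this gives
\[
\int_0^\infty|\bB^\top\e^{-\Theta t}\xi|^2dt\le2\xi^*H\xi,\qquad
\int_0^\infty|\bC S^{-1}\e^{-\Theta t}\xi|^2dt\le2\xi^*H'\xi.
\]
Now factor $\psi=\varphi_1\varphi_2$ as in Section \ref{sec:lin} and put $c=2\|\psi\|_{H^1}$. Since the $\varphi_j$ are Laplace transforms, the Cauchy--Schwarz inequality yields
\[
|\bB^\top\varphi_2(\Theta)^*\xi|^2\le c\,\xi^*H\xi,\qquad|\bC S^{-1}\varphi_1(\Theta)\xi|^2\le c\,\xi^*H'\xi.
\]
Let $v$ be a unit vector and $z=S^{-1}\varphi_2(\Theta)\bB v$. By the first estimate, $z^*Hz=\Re(z^*\varphi_2(\Theta)\bB v)\le(c\,z^*Hz)^{1/2}$, so $z^*Hz\le c$. By the second estimate with $\xi=Sz$,
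\[
|\bC S^{-1}\psi(\Theta)\bB v|^2=|\bC S^{-1}\varphi_1(\Theta)Sz|^2\le c\,z^*Hz\le c^2,
\]
as claimed.\qed

\section{Proofs of Section \ref{sec:err}}\label{app:err}

\subsection{Proof of Theorem \ref{upper}}

We may assume $|x_0|_{\Theta^{-1}}=1$. Let $\psi$ be admissible in the definition of $K$, and put $\eta=\max_{j\le r}|\psi(\theta_j)|$ and $K_\psi=\|\psi\|_{H^1}+\theta_1\eta$. Recall that $N_ux=\bB f$. We compare both $x$ and the solution $w$ of \eqref{dae} with the solution of
\[
\tfrac d{dt}\Pi_1\xi=A\xi+(I-\psi(\Theta))\bB f,\qquad\Pi_1\xi(0)=\Pi_1x_0.
\]
With $\zeta=x-\xi$ and $v=w-\xi$, the error is $y-\tilde y=C\zeta-Cv$.

The transfer function in Lemma \ref{gain} is proper and stable, so its gain on $L^2(0,t)$ is at most $2\|\psi\|_{H^1}$. By linearity and Lemmas \ref{energy} and \ref{linear},
\begin{equation}\label{zeta}
\|\bC\zeta\|_{L^2(0,t)}\le2\tau\e^{E(t)/2}+2\|\psi\|_{H^1}(\e^{E(t)}-1)^{1/2}.
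\end{equation}
Since $\e^E-1\le E\e^E$, this implies $\|C\zeta\|_{L^2}\le(2\tau+2RK_\psi)\e^{R^2/2}$.

We turn to $v$. Using $w=v+x-\zeta$ and $\psi(\Theta)-\Pi_2=\Pi_1\psi(\Theta)$, we obtain
\[
\tfrac d{dt}\Pi_1v=Av+\Pi_1\big(N_u(v-\zeta)+\psi(\Theta)N_ux\big),\qquad\Pi_1v(0)=0.
\]
Let $V=|\Pi_1v|_\Theta^2$ and $d=|\bN\zeta|+\eta|\bN x|$. We have $\dot V=2v^\top\Theta\frac d{dt}\Pi_1v$, and $|N_uz|_\Theta\le|u||\bN z|$ for every $z$. Therefore, \eqref{lyap} gives
\[
\dot V\le-|Cv|^2-|\bN v|^2+2|u|V^{1/2}(|\bN v|+d)\le-|Cv|^2+|u|^2V+2|u|V^{1/2}d.
\]
Thus $W(t)=V(t)+\int_0^t|Cv|^2$ satisfies $\dot W\le|u|^2W+2|u|W^{1/2}d$ and $W(0)=0$. Gronwall's lemma and the Cauchy--Schwarz inequality yield
\[
W(t)^{1/2}\le\e^{E(t)/2}\int_0^t\e^{-E/2}|u|\,d\,ds\le R\,\e^{R^2/2}\Big(\int_0^t\e^{-E}d^2\,ds\Big)^{1/2}.
\]
By \eqref{zeta}, Lemma \ref{energy} and $2\tau\le K_\psi$, the function $D(t)=\int_0^td^2\,ds$ is at most $9K_\psi^2\e^{E(t)}$. Integration by parts gives
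\[
\int_0^t\e^{-E}d^2\,ds=\e^{-E(t)}D(t)+\int_0^t|u|^2\e^{-E}D\,ds\le9K_\psi^2(1+R^2).
\]
Hence $\|Cv\|_{L^2}\le3R(1+R)K_\psi\e^{R^2/2}$. We add the bound for $C\zeta$ and take the infimum over $\psi$.\qed

\subsection{Proof of Theorem \ref{lower}}

\emph{The Gramians.} Let $\Theta'=\diag(\theta_2,\dots,\theta_n)$. By construction, $M\Theta'+\Theta'M=bb^\top$ and $b^\top\Theta'b=2\theta_1^2$. Consequently,
\[
A\Theta+\Theta A=-\diag(2\theta_1,bb^\top),\quad N_1\Theta N_1^\top=\diag(0,bb^\top),\quad N_1^\top\Theta N_1=\diag(2\theta_1,0).
\]
So $\Theta$ solves both equations in \eqref{gram}. The matrix in \eqref{stab} is block triangular, with the same diagonal blocks as $A\otimes I+I\otimes A$. Hence \eqref{stab} holds.

\smallskip
\emph{Identities for $M$.} We have $\prod_{j\ge2}\frac{s+\theta_j}{s-\theta_j}=1+\sum_{j\ge2}\frac{a_j}{s-\theta_j}$. Expanding at infinity gives $\sum_ja_j=2\sum_{j\ge2}\theta_j$. Setting $s=-\theta_i$ gives $\sum_ja_j/(\theta_i+\theta_j)=1$, that is, $(M^{-1}b)_j=a_j/b_j$. From the diagonal of $\Theta'M^{-1}+M^{-1}\Theta'=M^{-1}bb^\top M^{-1}$ we get
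\[
\delta:=2\tr M^{-1}=\sum_j\frac{a_j^2}{\theta_jb_j^2}=\frac{L^2}{2\theta_1^2}\le\frac18.
\]
Let $\Pi$ project onto the coordinates $2,\dots,r$, and let $\Gamma'$ be the constant \eqref{Gamma} with the factor of $\theta_1$ deleted. Then
\begin{equation}\label{dc}
b^\top M^{-1}(I-\Pi)b=\sum_{j>r}a_j=\pm\Gamma'.
\end{equation}
This identity holds for any positive numbers $b_j$. Restoring the factor of $\theta_1$ multiplies the residue at $\theta_j$ by $1+2\theta_j/(\theta_1-\theta_j)$. Since $\theta_1\ge2L\ge4\theta_{r+1}$ and $\Gamma'\ge2\tau$, we obtain
\begin{equation}\label{GG}
\Gamma\le\Gamma'+\frac{2L\theta_{r+1}}{\theta_1-\theta_{r+1}}\le\Gamma'+\frac43\theta_{r+1}\le\frac53\Gamma'.
\end{equation}

\smallskip
\emph{The error as a linear response.} In the full and in the reduced system, the first state is $\sqrt{2\theta_1}\e^{-t}$. The remaining states are therefore driven by $2R\e^{-2t}$. By \eqref{dae}, the Laplace transform of $e=y-\tilde y$ is $\hat e(s)=2R\,G(s)/(s+2)$, where
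\[
G(s)=b^\top(M+sI)^{-1}b-b^\top(M+s\Pi)^{-1}\Pi b.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{laplace}
\|e\|_{L^2}\ge2|\hat e(2)|,
\end{equation}
and here $2|\hat e(2)|=R|G(2)|$. With $U=M+2\Pi$, we split $G(2)=G_1-G_2$, where
\[
G_1=b^\top U^{-1}(I-\Pi)b,\qquad G_2=b^\top U^{-1}b-b^\top(M+2I)^{-1}b.
\]

\smallskip
\emph{The term $G_1$.} For $\mathcal J\subset\{2,\dots,r\}$, let $X_{\mathcal J}$ be the matrix $X$ without the rows and columns in $\mathcal J$. Then $\det(X+2\Pi)=\sum_{\mathcal J}2^{|\mathcal J|}\det X_{\mathcal J}$. We apply this expansion to both terms on the right of
\[
G_1\det U=\det\big(M+(I-\Pi)bb^\top+2\Pi\big)-\det(M+2\Pi)
\]
and use \eqref{dc} for each $M_{\mathcal J}$. The result is
\[
G_1=\sum_{\mathcal J}\pm\lambda_{\mathcal J}\Gamma_{\mathcal J},\qquad\lambda_{\mathcal J}=\frac{2^{|\mathcal J|}\det M_{\mathcal J}}{\det U}.
\]
Here $\Gamma_{\mathcal J}$ arises from $\Gamma'$ by also deleting the factors with index in $\mathcal J$, so $0<\Gamma_{\mathcal J}\le\Gamma'$ by Proposition \ref{KGamma}. The weights $\lambda_{\mathcal J}$ are positive and sum to one. Moreover, $\lambda_\emptyset\ge1/\det(I+2M^{-1})\ge\e^{-\delta}\ge1-\delta$. Therefore $|G_1|\ge(1-2\delta)\Gamma'$.

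\smallskip
\emph{The term $G_2$.} Partition $U$ into retained and truncated coordinates, and put
\[
T=\begin{bmatrix}-U_{11}^{-1}U_{12}\\I\end{bmatrix},\qquad\Sigma=T^\top UT,\qquad c=T^\top b,
\]
with $T=I$ if $r=1$. Block elimination gives $G_2=c^\top(\Sigma^{-1}-(\Sigma+2I)^{-1})c$. As $\Sigma^{-1}$ is a principal block of $U^{-1}\le M^{-1}$, we have $2\|\Sigma^{-1}\|_2\le\delta$. Hence $0\le G_2\le\delta\,c^\top\Sigma^{-1}c$. Since $UT=\left[\begin{smallmatrix}0\\\Sigma\end{smallmatrix}\right]$, multiplying $U\Theta'+\Theta'U\ge bb^\top$ by $T^\top$ and $T$ gives $\Sigma\Theta_2+\Theta_2\Sigma\ge cc^\top$. Taking the trace against $\Sigma^{-1}$, we find $c^\top\Sigma^{-1}c\le2\tau\le\Gamma'$.

\smallskip
Combining both estimates with \eqref{GG}, we arrive at
\begin{equation}\label{G2}
|G(2)|\ge(1-3\delta)\Gamma'\ge\tfrac58\Gamma'\ge\tfrac38\Gamma.
\end{equation}
As $\frac38\ge\frac{\sqrt2}4$ and $|x_0|_{P_0^{-1}}=\sqrt2$, the theorem follows from \eqref{laplace}.\qed

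\end{document}
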